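\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Generic well-posedness across jumps and the vanishing delay limit for an excitatory elapsed time model with refractory period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under strong excitation, the elapsed time equation with instantaneous transmission has many solutions, and their activity may jump. Sep\'ulveda, Torres and Villada conjectured that a vanishing distributed delay selects one of them. We prove this for generic initial data when the firing coefficient is $\varphi(N)\chi_{\{s>\sigma\}}$, with $\varphi$ smooth, positive, bounded, nondecreasing and subject to a Morse condition. The coupling may be arbitrarily strong. For a dense $G_\delta$ set of densities in $L^1$, a hysteresis rule determines a unique global solution, which is stable with respect to the data. At all positive times except its jumps, it is the limit of the delayed model, for the dilations of any kernel with finite mean. It is also the limit of the upwind scheme with a natural choice of root, and of large finite networks with a suitably vanishing delay. For other excitatory coefficients the same holds as long as the solution satisfies a transversality condition. The conjecture is false in full generality: we give an excitatory and an inhibitory counterexample, each on an open set of data. Finally, among regular kernels with nonvanishing Fourier transform, we characterize those whose vanishing delay limits solve the instantaneous model for all nondegenerate coefficients and all past activities.
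\end{abstract}

\section{Introduction}

Population density equations describe a large neural network through the distribution of one variable attached to each neuron. In the elapsed time model, whose analysis began with Pakdaman, Perthame and Salort \cite{PPS1,PPS2}, this variable is the time $s$ since the last spike. If spikes act on the network at once, the density $n(t,s)$ and the activity $N(t)$ solve the \textit{Instantaneous Transmission Model}
\begin{equation}\label{ITM}\tag{ITM}
\begin{cases}
\partial_tn+\partial_sn+p(s,N(t))n=0,\\
N(t)=n(t,0)=\int_0^\infty p(s,N(t))n(t,s)\,\dd s,\\
n(0,\cdot)=n^0.
\end{cases}
\end{equation}
If transmission takes a time of order $\eps$, one has instead the \textit{Distributed Delay Model}
\begin{equation}\label{DDM}\tag{DDM}
\begin{cases}
\partial_tn_\eps+\partial_sn_\eps+p(s,X_\eps(t))n_\eps=0,\\
N_\eps(t)=n_\eps(t,0)=\int_0^\infty p(s,X_\eps(t))n_\eps(t,s)\,\dd s,\\
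X_\eps(t)=\int_0^t\alpha_\eps(t-\tau)N_\eps(\tau)\,\dd\tau,\qquad \alpha_\eps(t)=\eps^{-1}\alpha(t/\eps),\\
n_\eps(0,\cdot)=n^0.
\end{cases}
\end{equation}
Throughout, $n^0$ belongs to the set $\cP$ of probability densities on $(0,\infty)$, with the $L^1$ distance. A \emph{kernel} $\alpha$ is a probability density on $(0,\infty)$ with finite mean. The coefficient $p(s,x)$ takes values in $[0,P]$, is nondecreasing in $s$ and is $L$-Lipschitz in $x$. It is \emph{excitatory} if it is nondecreasing in $x$, and \emph{inhibitory} if it is nonincreasing.

A standard excitatory coefficient \cite{TCPS,STV} has an absolute refractory period $\sigma>0$:
\begin{equation}\label{proto}
p(s,x)=\varphi(x)\chi_{\{s>\sigma\}},\qquad 0<\varphi\le P,\quad \varphi\in C^\infty \text{ nondecreasing and Lipschitz}.
\end{equation}
We put $\psi(x)=x/\varphi(x)$ and use the Morse condition
\begin{equation}\label{M}\tag{M}
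\text{the critical points of $\psi$ in $[0,P]$ are nondegenerate and have distinct values.}
\end{equation}
It does not limit the size of $\varphi'$, and it holds for both sigmoids simulated in \cite{STV}.

The delayed model is always well-posed. The instantaneous model is known to be well-posed in regimes where the equation for $N(t)$ has a single relevant root, such as weak or inhibitory coupling \cite{CY,MQW,PRS,STV}. Under strong excitation there are several roots. Solutions with jumps, and distinct solutions with the same datum, appear in \cite{PPS2,TCPS}. Sep\'ulveda, Torres and Villada \cite{STV} showed that a solution can be continued without jumps while
\[
\Psi(t)=1-\int_0^\infty\partial_xp(s,N(t))n(t,s)\,\dd s
\]
is nonzero, and they proved convergence of an upwind scheme when $\sup\partial_xp<1$. Their simulations go through the zeros of $\Psi$. On that evidence they conjectured that, as the kernel tends to a Dirac mass, the total activity converges to a solution of \eqref{ITM} starting from the smallest root, at every $t>0$ except the jump times, and that the densities converge in $L^1$.

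Our main result proves this conjecture for the dilations of every kernel, under \eqref{proto} and \eqref{M}, for all data in a dense $G_\delta$ set $\cG\subset\cP$ and for all times (Theorems \ref{th:generic} and \ref{th:delay}). Neither $\cG$ nor the limit depends on the kernel. The limit is the only solution obeying a hysteresis rule, and it is stable under perturbation of the datum (Theorem \ref{th:unique}). It is computed, through all its jumps, by the scheme of \cite{STV} with a natural choice of root (Theorem \ref{th:scheme}). It also describes a network of $K$ neurons when $\eps\to0$, $K\eps/|\log\eps|\to\infty$ and $\alpha$ has bounded variation (Theorem \ref{th:network}). For a general excitatory coefficient these conclusions hold as long as the solution is transversal, in the sense of Section \ref{sec:wp}.

Some restriction on $p$ is unavoidable. For one excitatory coefficient, two kernels have no common limit on an open set of data. For some inhibitory coefficients and a box kernel, no weak limit solves \eqref{ITM}, although that equation is then well-posed. For nondegenerate coefficients without monotonicity, we show that a regular kernel with positive sine transform rules out this last failure (Theorem \ref{th:sine}).

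Several of our tools are borrowed. Jumps at transversal folds are classical for slow--fast differential equations \cite{MR}, and our selection rule is of relay type \cite{Vis}. The convergence proof uses half-relaxed limits \cite{BP}, as in the theory of monotone schemes \cite{BS}. The reduction of \eqref{proto} to a delay equation is from \cite{TCPS}. Network limits with a fixed kernel were proved in \cite{Che,Qui}. For integrate-and-fire networks, small delays are studied in \cite{DIRT}, and a dependence on the regularization is exhibited in \cite{Song}. The main new point is that transversality is generic for all times. This is false for general slow--fast systems, where open sets of trajectories may meet a fold tangentially \cite{SW}.

Section \ref{sec:itm} treats well-posedness and the numerical scheme for \eqref{ITM}. Section \ref{sec:ddm} treats the limits of the delayed model and of the network. Section \ref{sec:ex} contains an explicit class of data to which the theory applies, and the two counterexamples.

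\section{Instantaneous Transmission Model (ITM)}\label{sec:itm}

\subsection{Well-posedness of ITM across jumps}\label{sec:wp}

Set $p(s,x)=p(s,0)$ for $x<0$. For a bounded measurable input $Y$, let $n[Y]\in C([0,\infty),L^1)$ solve the linear renewal equation with rate $p(s,Y(t))$ and datum $n^0$. Define
\[
F[Y](t,x)=\int_0^\infty p(s,x)\,n[Y](t,s)\,\dd s,\qquad g[Y](t,x)=F[Y](t,x)-x.
\]
Both functions are continuous. The linear evolution preserves sign and mass, so it is nonexpansive in $L^1$. Changing the input adds interior and boundary sources of total size at most $2L|Y-\tilde Y|$. Hence, for two data and two inputs,
\begin{equation}\label{stab}
\|n[Y](t)-\tilde n[\tilde Y](t)\|_1\le\|n^0-\tilde n^0\|_1+2L\int_0^t|Y-\tilde Y|.
\end{equation}
The corresponding functions $F$ differ by at most $P$ times this bound. We write $C_0=2LP$.

A solution of \eqref{ITM} is a measurable $N$ with $g[N](t,N(t))=0$ for all $t$. We select among solutions by forbidding the activity to cross a level against the sign of $g$. Precisely, a function $X$ is \emph{admissible for} a function $g$ if $g(t,X(t))=0$ for all $t$, $X(0)$ is the smallest zero of $g(0,\cdot)$, and for all $x$ and $t\le t'$,
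\begin{equation}\label{rule}
\begin{aligned}
g(\cdot,x)<0\text{ on }[t,t'],\quad X(t)\le x\quad&\Longrightarrow\quad X(t')\le x,\\
g(\cdot,x)>0\text{ on }[t,t'],\quad X(t)\ge x\quad&\Longrightarrow\quad X(t')\ge x.
\end{aligned}
\end{equation}
An \emph{admissible solution} is a solution $N$ that is admissible for $g[N]$.

Now let $N$ be a right-continuous solution on $[0,T)$, $T\le\infty$, whose discontinuities are a locally finite set of jumps $0<t_1<t_2<\cdots$. Write $g=g[N]$. At a jump $t_i$, put
\[
a=N(t_i-),\qquad b=N(t_i),\qquad \varsigma=\operatorname{sgn}(b-a),
\]
and let $Y_i$ be the input equal to $N$ before $t_i$ and frozen at $a$ afterwards. We call $N$ \emph{transversal} if the following conditions hold.
\begin{itemize}
\item[(T1)] $N(0)$ is the smallest zero of $g(0,\cdot)$. For each $t$ there is $c>0$ such that
\[
(x-N(\tau))\,g(\tau,x)\le-c\,(x-N(\tau))^2\qquad\text{for }t\le\tau\le t+c,\ |x-N(\tau)|\le c.
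\]
\item[(T2)] At each jump, $\varsigma g(t_i,x)>0$ for all $x$ strictly between $a$ and $b$, and for all $x\ne a$ near $a$.
\item[(T3)] At each jump there are $\delta>0$ and arbitrarily small $h>0$ such that $\varsigma g[Y_i](t_i+h,x)\ge\delta h$ for $|x-a|\le\delta$.
\end{itemize}
Thus $N$ follows a stable root until that root disappears at a nonzero speed, and then moves to the next one. Convergence \emph{away from the jumps} will mean locally uniform convergence on $(0,T)\setminus\{t_1,t_2,\dots\}$.

\begin{theorem}\label{th:generic}
Assume \eqref{proto} and \eqref{M}. There is a dense $G_\delta$ set $\cG\subset\cP$ such that, for every $n^0\in\cG$, equation \eqref{ITM} has a transversal solution on $[0,\infty)$. Its jumps are exactly the times at which $\Psi(t-)=0$.
\end{theorem}

\begin{theorem}\label{th:unique}
Let $p$ be excitatory and let $N$ be a transversal solution on $[0,T)$. Then $N$ is the only admissible solution with datum $n^0$, up to its values at the jump times. If $n_k^0\to n^0$ in $\cP$ and $N_k$ are any admissible solutions with these data, then $N_k\to N$ away from the jumps, and the densities converge in $L^1$, locally uniformly on $[0,T)$.
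\end{theorem}

\begin{remark}
Suppose $p$ is $C^1$ with bounded derivatives. Then the inequality in {\rm(T1)} says $\Psi(t)>0$. Differentiating $F[Y_i]$ in time shows that, given {\rm(T2)}, condition {\rm(T3)} follows from
\[
\varsigma\Big(a\,p(0,a)+\int_0^\infty(\partial_sp-p^2)(s,a)\,n(t_i,s)\,\dd s\Big)>0.
\]
This is a computable criterion for continuing the solution through a zero of $\Psi$.
\end{remark}

\subsection{A convergence principle}

One proposition gives both uniqueness and all our limit theorems for excitatory coefficients. Let $N$ be transversal on $[0,T)$. Decreasing $T$, we may assume that $T<\infty$ and that $N$ is piecewise continuous on $[0,T]$.

Consider measurable functions $X_k(t)\ge0$ and $F_k(t,x)\in[0,P]$, with $F_k$ continuous and nondecreasing in $x$. Put $g_k=F_k-x$. We assume that, for $Y=N$ and for each $Y=Y_i$,
\begin{equation}\label{C}\tag{C}
|F_k(t,x)-F[Y](t,x)|\le C_0\int_0^t|X_k-Y|+o(1)\qquad\text{uniformly for }t\le T,\ x\le P+1.
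\end{equation}
We also assume that the sequence is of one of two types.
\begin{itemize}
\item[(I)] $X_k$ is admissible for $g_k$. In this case we set $\eps_k=0$.
\item[(D)] $X_k(t)=\int_0^t\alpha_{\eps_k}(t-\tau)F_k(\tau,X_k(\tau))\,\dd\tau+r_k(t)$ for a fixed kernel $\alpha$, with $\eps_k\to0$ and $\sup|r_k|\to0$.
\end{itemize}

\begin{proposition}\label{principle}
Under these assumptions, $X_k\to N$ away from the jumps.
\end{proposition}

The proof rests on three lemmas. The first is a version of \eqref{rule} with memory.

\begin{lemma}\label{barrier}
For each $c>0$ there is $R>0$ such that the following holds for large $k$ and $R\eps_k\le t\le t'\le T$. If $g_k(\cdot,x)\ge c$ on $[t-R\eps_k,t']$ and $X_k\ge x$ on $[t-R\eps_k,t]$, then $X_k\ge x$ on $[t,t']$. The same is true with $g_k\le-c$ and $X_k\le x$. Moreover, if $g_k(\cdot,x)\le-c$ on $[0,t']$, then $X_k\le x$ on $[0,t']$.
\end{lemma}

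\begin{proof}
For type (I) this follows from admissibility. For type (D), choose $R$ with $P\int_R^\infty\alpha\le c/4$, and take $k$ so large that $|r_k|\le c/4$. The function $Z_k=X_k-r_k$ is continuous. Let $\theta$ be the supremum of the $\tau\in[t,t']$ such that $X_k\ge x$ on $[t,\tau]$. By monotonicity, $F_k(\cdot,X_k)\ge x+c$ on $[\theta-R\eps_k,\theta)$. So $Z_k(\theta)\ge x+3c/4$, and $X_k>x$ in a neighbourhood of $\theta$. This forces $\theta=t'$ and proves the first claim. The second is symmetric. For the third, the same argument gives $Z_k(\theta)\le x-c$, since $x-c\ge0$ and the integral starts at time $0$.
\end{proof}

For $0<t<T$ define
\[
X^+(t)=\limsup_{k\to\infty,\ \tau\to t}X_k(\tau),\qquad X^-(t)=\liminf_{k\to\infty,\ \tau\to t}X_k(\tau),\qquad e_Y(t)=\limsup_{k\to\infty}\int_0^t|X_k-Y|.
\]
Then $0\le X^-\le X^+\le P$. The function $X^+$ is upper semicontinuous, $X^-$ is lower semicontinuous, and $e_Y$ is Lipschitz.

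\begin{lemma}\label{subsuper}
For each $Y$ in \eqref{C}, we have $g[Y](t,X^+(t))\ge-C_0e_Y(t)$ and $g[Y](t,X^-(t))\le C_0e_Y(t)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. For large $k$ and $\tau$ near $t$ we have $X_k(\tau)\le X^+(t)+\eta$, and therefore
\[
F_k(\tau,X_k(\tau))\le F[Y](t,X^+(t)+\eta)+C_0e_Y(t)+\eta.
\]
For type (I), $X_k$ equals the left-hand side. For type (D), it is the average of the left-hand side against an approximate identity, up to $o(1)$. In both cases $X^+(t)$ is at most the right-hand side. Let $\eta\to0$. The other inequality is symmetric.
\end{proof}

The third lemma says that a jump, once begun, is completed on the fast time scale.

\begin{lemma}\label{trigger}
Let $q$ be continuous on $[a,b]$, positive inside and zero at both ends. Let $U\colon\R\to[a,b]$ be uniformly continuous, with $U=\alpha*(U+q(U))$ and $U(0)>a$. Then $U(u)\to b$ as $u\to+\infty$.
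\end{lemma}

\begin{proof}
Set $E(u)=\int_0^\infty\alpha(v)\int_{u-v}^u(U(w)-a)\,\dd w\,\dd v$. This function is bounded because $\alpha$ has finite mean. It satisfies $E(0)>0$ and $E'=U-\alpha*U=\alpha*q(U)\ge0$. Hence $q(U)$ is integrable, and by uniform continuity it tends to $0$. So $U$ tends to $a$ or to $b$. In the first case $E$ would tend to $0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{principle}]
It suffices to show that every subsequence has a further subsequence for which $X^\pm=N$ off the jump times. Write $e=e_N$. If $e(t)=0$, then \eqref{C} gives
\begin{equation}\label{gconv}
g_k(\tau,x)\to g(t,x)\quad\text{as }k\to\infty,\ \tau\to t,\quad\text{uniformly for }x\le P+1.
\end{equation}
Suppose also that $X^\pm=N$ on a left neighbourhood of $t$. Applying Lemma \ref{barrier} from a time slightly before $t$, we obtain
\begin{equation}\label{trap}
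\begin{aligned}
x>N(t-),\ g(t,x)<0\quad&\Longrightarrow\quad X^+\le x\text{ near }t,\\
x<N(t-),\ g(t,x)>0\quad&\Longrightarrow\quad X^-\ge x\text{ near }t.
\end{aligned}
\end{equation}
Call a time $t$ \emph{good} if $e(t)=0$ and $X^\pm(\tau)\to N(t)$ as $\tau\downarrow t$. Below, $\kappa>0$ is arbitrarily small.

\emph{Step 1: the time $0$ is good.} By (T1), $g(0,N(0)+\kappa)<0$. The last part of Lemma \ref{barrier} then gives $X^+\le N(0)+\kappa$ for small times. Also $g(0,\cdot)>0$ on $[0,N(0)-\kappa]$, so Lemma \ref{subsuper} gives $X^->N(0)-\kappa$ for small times.

\emph{Step 2: if $t$ is good, then $X^\pm=N$ up to the next jump.} On a right neighbourhood of $t$, (T1) and Lemma \ref{subsuper} give
\[
\max(X^+-N,\;N-X^-)\le C_0e/c.
\]
By Fatou's lemma, $e(\tau)\le(C_0/c)\int_t^\tau e$. So $e=0$ and $X^\pm=N$ on that neighbourhood. Now suppose $X^\pm=N$ on $(t,t')$, where $t'<T$ is not a jump time. Then $e(t')=0$, and \eqref{trap} applies at $t'$ with $x=N(t')\pm\kappa$. Thus $X^\pm(t')=N(t')$ and $t'$ is good, so the interval can be extended.

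\emph{Step 3: the activity leaves the fold.} Suppose we have reached a jump $t_i<T$. We take $a<b$, the other case being symmetric. By (T1) and (T2), we can use \eqref{trap} with $x=b+\kappa$ and $x=a-\kappa$. This gives $a\le X^-(t_i)\le X^+(t_i)\le b$. If $X^+(t_i)=a$, then $X^\pm(\tau)\to a$ as $\tau\to t_i$ by semicontinuity, and so $e_{Y_i}(t_i+h)=o(h)$. Lemma \ref{subsuper} gives
\[
g[Y_i](t_i+h,X^-(t_i+h))\le o(h),
\]
contradicting (T3). Hence, along a subsequence, there are times $\theta_k\to t_i$ with $X_k(\theta_k)\to y\in(a,b]$.

\emph{Step 4: the time $t_i$ is good along a subsequence.} Fix $x\in(a,y)$. By (T2) and \eqref{gconv}, there is $c>0$ such that $g_k(\cdot,x)\ge c$ on a fixed neighbourhood of $t_i$ for large $k$. Take $R$ from Lemma \ref{barrier}. We claim that $X_k\ge x$ on closed intervals of length $R\eps_k$ that shrink to $t_i$.

For type (I), take the single point $\theta_k$. For type (D), the functions $u\mapsto(X_k-r_k)(\theta_k+\eps_ku)$ have the common modulus of continuity $P\|\alpha(\cdot+h)-\alpha\|_1$. A subsequence converges locally uniformly to a uniformly continuous $U\colon\R\to[a,b]$ with $U(0)=y$. By \eqref{gconv} and dominated convergence, $U=\alpha*(U+g(t_i,U))$. Lemma \ref{trigger} shows that $U>x$ on some closed interval of length $R$, which proves the claim.

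Lemma \ref{barrier} now gives $X^-\ge x$ on a right neighbourhood of $t_i$. Since $g(t_i,\cdot)>0$ on $[x,b-\kappa]$, Lemma \ref{subsuper} improves this to $X^->b-\kappa$ on a smaller one. So $t_i$ is good. Repeating Steps 2--4 finitely many times ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
While $g(\cdot,x)\ne0$, the function $N$ can cross the level $x$ only by a jump. By (T2), such a jump has the direction of the sign of $g$. Hence $N$ is admissible. The pairs $(N_k,F_k)$, where $F_k$ is computed from the density of the $k$th solution, are of type (I) and satisfy \eqref{C} by \eqref{stab}. Proposition \ref{principle} gives $N_k\to N$, and \eqref{stab} gives convergence of the densities. A constant sequence gives uniqueness.
\end{proof}

\subsection{Genericity of transversal solutions}\label{sec:generic}

Assume \eqref{proto} and \eqref{M}, and let $m(t)=\int_\sigma^\infty n(t,s)\,\dd s$. Then $g(t,x)=\varphi(x)(m(t)-\psi(x))$. Extend $N$ by $N(t)=n^0(-t)$ on $(-\sigma,0)$, and put $f(t)=N(t-\sigma)$. As in \cite{TCPS}, the method of characteristics shows that \eqref{ITM} is equivalent to
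\begin{equation}\label{dde}
m'=f-N,\qquad \psi(N)=m,\qquad m(0)=\int_\sigma^\infty n^0.
\end{equation}
Solutions satisfy $m'\ge-Pm$ and $m(t)+\int_{t-\sigma}^tN=1$. So $0\le m\le1$ and $0\le N\le P$ for $t\ge0$. Also $\Psi=\varphi(N)\psi'(N)$.

We call the critical points of $\psi$ in $[0,P]$ \emph{folds}, and the components of $\{\psi'>0\}$ that meet $[0,P]$ \emph{branches}. Fix $d>0$ smaller than every fold and than the distance between any two folds. Let $\cP'$ be the open dense set of data for which $m(0)$ is not the value of $\psi$ at a fold.

For $n^0\in\cP'$ we construct the \emph{hysteresis solution} as follows. Start from the smallest root of $\psi=m(0)$, which lies on a branch. Let $H$ be the inverse of $\psi$ on that branch. Solve $m'=f-H(m)$ by the method of steps until $N=H(m)$ reaches a fold $a$. At that time, set $N$ equal to the nearest other root $b$ of $\psi=\psi(a)$: above $a$ if $a$ is a maximum, and below $a$ if it is a minimum. This root exists because $\psi(0)=0$ and $\psi>1$ on $(P,\infty)$. It lies on a branch by \eqref{M}, so we can repeat the procedure.

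Consecutive jumps leave from different folds, and the variation of $m$ on $[0,T]$ is at most $1+2PT$. By \eqref{M}, the number of jumps in $[0,T]$ is therefore bounded independently of $n^0$. The solution is global, and it jumps exactly when $\Psi(t-)=0$. It satisfies (T1) and (T2) by construction, so it is admissible.

It remains to examine (T3). Under the frozen input $Y_i$, the mass beyond age $\sigma$ solves $m_i'=f-\varphi(a)m_i$ on $(t_i,t_i+\sigma)$, with $m_i(t_i)=\psi(a)$. Thus $m_i(t_i+h)=\psi(a)+\int_{t_i}^{t_i+h}(f-a)+o(h)$. Since $\varsigma(\psi(a)-\psi(x))\ge0$ near $a$, condition (T3) holds as soon as
\begin{equation}\label{push}
\limsup_{h\downarrow0}\frac1h\int_{t_i}^{t_i+h}\varsigma(f-a)\,\dd t>0.
\end{equation}
We call a jump \emph{clean} if $\varsigma(f-a)\ge d$ on a right neighbourhood of $t_i$.

\begin{remark}
Some data must be excluded. If $N$ reaches a fold at a time $t_1<\sigma$ and $\varsigma(f-a)\le-d$ just afterwards, then going back along the same branch is admissible too.
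\end{remark}

The key observation is that, after the first refractory period, $f$ takes its values on branches. It therefore cannot pass continuously through a fold.

\begin{lemma}\label{key}
If a jump at $t_i>\sigma$ is not clean, then $N$ jumps in the opposite direction at $t_i-\sigma$, and $\varsigma(f-a)\ge d$ on a left neighbourhood of $t_i$.
\end{lemma}

\begin{proof}
Take $\varsigma=1$; the other case is symmetric. On each side of $t_i$, the function $f$ stays for a while on one branch, which is either below $a$ or above $a+d$. The branch on the right is below $a$, since the jump is not clean. Suppose the branch on the left is also below $a$. Then $f(t_i-)<a$, because $f(t_i-)=a$ would make $N$ jump above $a$ at time $t_i-\sigma$. Hence $m'=f-N<0$ just before $t_i$. This contradicts $m<\psi(a)=m(t_i)$ there.
\end{proof}

So an unclean jump after time $\sigma$ is a coincidence of two jump times. We break it by prescribing a perturbation one period earlier and solving \eqref{dde} backwards.

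\begin{lemma}\label{dense}
For each $T<\infty$, the data in $\cP'$ whose jumps in $(0,T]$ are all clean are dense in $\cP$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of $n^0\in\cP'$ with $m(0)>0$ that, on $(0,\sigma)$, are smooth off a finite set and lie between two positive constants. This set is dense. Let $\mathcal O\subset\cP$ be open and nonempty. For each datum, count the jumps in $(0,T]$ that precede the first unclean one. The count is bounded, so some $n^0\in\mathcal O\cap\mathcal D$ maximizes it.

Suppose this datum has a first unclean jump at $t_*\le T$, from the fold $a$. Let $W=(t_*-\eta,t_*)$, with $\eta<\min(\sigma,t_*)$ so small that $[t_*-\eta,t_*)$ contains no jump. We shall find a datum in $\mathcal O\cap\mathcal D$ with the same clean jumps before $W$, followed by a clean jump in $W$. This contradicts maximality. Tildes refer to the new solution.

\emph{Case $t_*\le\sigma$.} Here $f|_W$ is part of the datum. Fix $\lambda>0$ with $\lambda\le a-d$ and $2\lambda\le\inf_{(0,\sigma)}n^0$. Let $W'\subset W$ be the interval of length $\eta^2$ at the beginning of $W$ if $\varsigma=1$, and at its end if $\varsigma=-1$. Put $\tilde f=\lambda$ on $W\setminus W'$. On $W'$, let $\tilde f$ be the constant for which $\int_W\tilde f=\int_Wf$; it is at least $\lambda/\eta$.

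The datum changes by $O(\eta)$ in $L^1$, and the solution is unchanged before $W$. On $W$ we have $\tilde m=\psi(a)+O(\eta)$. So the next jump, if it occurs in $W$, is from $a$, and $\tilde N=a+o(1)$ until then. Moreover,
\[
m(t_*-\eta)=\psi(a)-\int_Wf+a\eta+o(\eta).
\]
If $\varsigma=1$ and there is no jump inside $W'$, then at the end of $W'$ we get $\tilde m=\psi(a)+(a-\lambda)\eta+o(\eta)>\psi(a)$. If $\varsigma=-1$ and there is no jump in $W$ before $W'$, then at the start of $W'$ we get $\tilde m\le\psi(a)-\lambda\eta+o(\eta)<\psi(a)$. Both are impossible on the current branch. So a jump occurs inside an open interval where $\varsigma(\tilde f-a)\ge d$, and it is clean.

\emph{Case $t_*>\sigma$.} Take $\varsigma=1$; for $\varsigma=-1$, use $\theta<0$ below and reverse the inequalities. By Lemma \ref{key}, we may assume $f\ge a+d$ on $W$. Let $\ell\ge2$ be the integer with $t_*-\ell\sigma\in(-\sigma,0]$, and put $W_j=W-j\sigma$.

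By induction on the periods, $N$ is smooth off a locally finite set. This set is obtained by adding multiples of $\sigma$ to $0$, to the jump times and to the singular points of $N$ in $(-\sigma,0)$. So for small $\eta$ we have $W_\ell\subset(-\sigma,0)$ and $W_{\ell-1}\subset(0,\sigma)$, and $N$ is smooth on $W_0,\dots,W_\ell$.

Take a nonzero $\zeta\ge0$ in $C_c^\infty(W)$ and a small $\theta>0$. Define successively
\[
\begin{aligned}
\tilde N(t-\sigma)&=N(t-\sigma)-\theta\zeta'(t),&&t\in W_0,\\
\tilde N(t-\sigma)&=\tilde N(t)+\tfrac{\dd}{\dd t}\psi(\tilde N(t)),&&t\in W_j,\quad j=1,\dots,\ell-1,
\end{aligned}
\]
and put $\tilde N=N$ elsewhere on $(-\sigma,t_*-\eta]$. The function $N$ itself satisfies the second identity. By induction, on each of $W_1,\dots,W_\ell$ the difference $\tilde N-N$ has compact support, has zero integral, and is $O(\theta)$ in every $C^r$ norm.

Set $\tilde n^0(s)=\tilde N(-s)$ for $s<\sigma$ and $\tilde n^0=n^0$ beyond. For small $\theta$, this datum lies in $\mathcal O\cap\mathcal D$. The function $\tilde N$ stays on the same branches as $N$ and solves \eqref{dde} up to $t_*-\eta$. It is therefore the hysteresis solution there. Its jumps are those of $N$. They remain clean, since $f$ has changed only on a compact set that contains none of them.

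On $W$, until $\tilde N$ jumps, the difference $w=\tilde m-m$ satisfies
\[
w'=-\theta\zeta'-\big(H(m+w)-H(m)\big),\qquad w(t_*-\eta)=0.
\]
Fix $t'\in W$ to the right of the support of $\zeta$, and let $E(t)=\exp(-\int_t^{t'}H'(m))$, so that $E'>0$. For small $\theta$, no jump occurs in $W$ up to time $t'$, and
\[
w(t')=-\theta\int\zeta'E+o(\theta)=\theta\int\zeta E'+o(\theta)>0.
\]
Suppose $\tilde N$ has no jump in $(t',t_*)$. By uniqueness for the scalar equation, $m<\tilde m<\psi(a)$ there, so $w(t_*)=0$. From $\tilde m'=f-\tilde N\ge d$ we get $\psi(a)-\tilde m(t)\ge d(t_*-t)$. The fold is nondegenerate, so $H'(\mu)\le C(\psi(a)-\mu)^{-1/2}$ on the relevant range. Therefore
\[
w'\ge-C'(t_*-t)^{-1/2}w\qquad\text{on }(t',t_*).
\]
The coefficient is integrable, so $w(t_*)>0$, a contradiction. Thus $\tilde N$ jumps in $(t',t_*)$. The jump is from $a$ because $\tilde m$ increases until then, and it is clean because $\tilde f=f\ge a+d$ there.
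\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}]
For an integer $j\ge1$, let $\cG_j$ be the set of $n^0\in\cP'$ such that every jump $t_i\le j$ admits $h\in(0,1/j)$ with
\begin{equation}\label{half}
\int_{t_i}^{t_i+h}\varsigma(f-a)\,\dd t>dh/2.
\end{equation}
We claim that a datum $n^0$ whose jumps in $(0,j+2]$ are clean is an interior point of $\cG_j$.

If not, there are data $n^0_k\to n^0$ in $\cP'$ whose hysteresis solutions have jumps at times $\theta_k\le j$ with no such $h$. We may assume that these jumps all leave from the same fold $a$, and that $\theta_k\to t$. Since $N$ is transversal on $[0,j+2)$, Theorem \ref{th:unique} applies. Thus $N_k\to N$ away from the jumps, $m_k\to m$ locally uniformly, and $f_k\to f$ in $L^1(0,j+2)$.

In particular $m(t)=\psi(a)$, so $t>0$. If $N$ were continuous at $t$, we would get $N(t)=\lim N_k(\theta_k-)=a$, although $N(t)$ lies on a branch. So $N$ jumps at $t$, and by \eqref{M} it jumps from $a$. This jump is clean, so for some $h<1/j$,
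\[
\int_{\theta_k}^{\theta_k+h}\varsigma(f_k-a)\longrightarrow\int_t^{t+h}\varsigma(f-a)\ge dh.
\]
This contradiction proves the claim.

By Lemma \ref{dense} and Baire's theorem, $\cG=\bigcap_j\operatorname{int}\cG_j$ is a dense $G_\delta$ set. For $n^0\in\cG$, every jump satisfies \eqref{half} for arbitrarily small $h$, and hence satisfies \eqref{push}.
\end{proof}

\subsection{Numerical scheme for ITM}

Let $s_j=(j-\frac12)\Delta s$ and $t^l=l\Delta t$, and let $n_j^0$ be the cell averages of $n^0$. The scheme of \cite{STV} is
\[
n_j^{l+1}=n_j^l-\frac{\Delta t}{\Delta s}(n_j^l-n_{j-1}^l)-\Delta t\,p(s_j,N^l)n_j^l\quad(j\ge1),\qquad n_0^l=N^l,
\]
where $N^l$ is a fixed point of $F^l(x)=\sum_{j\ge1}\Delta s\,p(s_j,x)n_j^l$. We choose $N^l$ as the limit of the iterates of $F^l$ started at $N^{l-1}$, with $N^{-1}=0$. For excitatory $p$, these iterates are monotone and bounded. Let $N_\Delta=N^l$ and $F_\Delta=F^l$ on $[t^l,t^{l+1})$.

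\begin{theorem}\label{th:scheme}
Let $p$ be excitatory and let $N$ be a transversal solution on $[0,T)$. If $\Delta s\to0$ with $\Delta t\le(1/\Delta s+P)^{-1}$, then $N_\Delta\to N$ away from the jumps. Under \eqref{proto} and \eqref{M}, this holds with $T=\infty$ for every $n^0\in\cG$.
\end{theorem}

\begin{proof}
If $N^{l-1}\le x$ and $F^l(x)\le x$, all the iterates stay below $x$; the same holds with reversed inequalities. So $(N_\Delta,F_\Delta)$ is of type (I), and we only have to check \eqref{C}.

Let $Y$ be bounded and piecewise continuous. Let $\bar F^l$ be computed from the linear scheme with rates $p(s_j,Y(t^l))$ and the corresponding flux as boundary value. Under the CFL condition, each step acts on the cell masses by a stochastic matrix. The matrices for two inputs $x,y$ differ by at most $2L\Delta t|x-y|$ as operators on $\ell^1$. Hence
\[
|F^l-\bar F^l|\le C_0\int_0^{t^l}|N_\Delta-Y|+o(1).
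\]

The masses of the linear scheme are the law of a Markov chain $S^l$. At each step, it advances by $\Delta s$ with probability $\Delta t/\Delta s$. With probability $P\Delta t$, it instead draws $u$ uniformly in $[0,P]$ and returns to $s_1$ if $u<p(S^l,Y(t^l))$. Otherwise it does not move.

The sum of the advances up to time $t$ tends to $t$, uniformly in probability, by Doob's inequality. The draws $(t^l,u)$ converge in law to a unit Poisson process on $[0,T]\times[0,P]$. The initial age is independent of both and converges in law to $n^0$. By Skorokhod's representation, we may take these convergences to be almost sure.

Let $S(t)$ grow at unit speed and return to $0$ at the Poisson points $(\tau,u)$ with $u<p(S(\tau-),Y(\tau))$. Its law has density $n[Y](t)$. The coefficient $p$ is continuous outside a countable set of ages. So almost surely, at each of the finitely many Poisson points, $Y$ and $p$ are continuous and $u\ne p(S(\tau-),Y(\tau))$. By induction over these points, the chain eventually makes the same decisions as $S$. Thus $S^l\to S(t)$ almost surely whenever $t^l\to t$. It follows that
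\[
\bar F^l(x')=\mathbb E\,p(S^l,x')\to F[Y](t,x)\qquad\text{whenever }(t^l,x')\to(t,x).
\]
This is uniform convergence on compact sets, and \eqref{C} follows.
\end{proof}

\section{Distributed Delay Model (DDM)}\label{sec:ddm}

\subsection{Vanishing delay in excitatory networks}

For every kernel, \eqref{DDM} has a unique global solution, by \eqref{stab} and the contraction principle on short time intervals. The next theorem is the conjecture of \cite{STV} for transversal solutions.

\begin{theorem}\label{th:delay}
Let $p$ be excitatory and let $(n,N)$ be a transversal solution on $[0,T)$. For every kernel $\alpha$, both $X_\eps$ and $N_\eps$ tend to $N$ away from the jumps as $\eps\to0$, and $n_\eps\to n$ in $L^1$, locally uniformly on $[0,T)$. Under \eqref{proto} and \eqref{M}, this holds with $T=\infty$ for every $n^0\in\cG$.
\end{theorem}

\begin{proof}
Along any sequence $\eps\to0$, the pairs $(X_\eps,F[X_\eps])$ are of type (D) with $r=0$, and they satisfy \eqref{C} by \eqref{stab}. Proposition \ref{principle} gives the limit of $X_\eps$. Then \eqref{stab} gives the limits of $n_\eps$ and of $N_\eps=F[X_\eps](\cdot,X_\eps)$.
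\end{proof}

Now consider $K$ neurons whose initial ages are independent with density $n^0$. Let $\Pi^1,\dots,\Pi^K$ be independent unit Poisson processes on $[0,\infty)\times[0,P]$, also independent of the ages. Neuron $i$ spikes, and its age $S^i$ returns to $0$, at each point $(\tau,u)$ of $\Pi^i$ with $u<p(S^i(\tau-),X_K(\tau))$. Here
\[
X_K(t)=\frac1K\int_{[0,t)}\alpha_\eps(t-\tau)\,\dd Z(\tau),
\]
and $Z$ counts all the spikes of the network.

\begin{theorem}\label{th:network}
In the setting of Theorem \ref{th:delay}, let $\alpha$ have bounded variation. If $\eps=\eps_K\to0$ and $K\eps/|\log\eps|\to\infty$, then $X_K\to N$ away from the jumps, in probability.
\end{theorem}

\begin{proof}
We may take $T$ finite. Put $F_K(t,x)=K^{-1}\sum_ip(S^i(t),x)$. The process $M(t)=Z(t)/K-\int_0^tF_K(\tau,X_K(\tau))\,\dd\tau$ is a martingale. Its jumps have size $1/K$, and its predictable bracket grows at rate at most $P/K$. Bernstein's inequality for martingales gives
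\[
\mathbb P\Big(\sup_{0\le\tau\le\eps}|M(t+\tau)-M(t)|>\eta\eps\Big)\le2\exp\Big(-\frac{\eta^2K\eps}{2P+2\eta}\Big).
\]
By a union bound, the largest oscillation $\omega$ of $M$ on subintervals of $[0,T]$ of length $\eps$ is $o(\eps)$ in probability. Equation (D) holds with $r_K=\alpha_\eps*\dd M$. Integrating by parts on consecutive intervals of length $\eps$, we get $\sup|r_K|\le(1+2\operatorname{Var}\alpha)\,\omega/\eps\to0$.

To check \eqref{C}, let $\bar S^i$ be the ages driven by the deterministic input $Y$, with the same $\Pi^i$ and the same initial values. Define $\bar F_K$ from them. The ages $S^i$ and $\bar S^i$ can differ only after a point $(\tau,u)$ of $\Pi^i$ with $u$ between $p(\bar S^i(\tau-),Y(\tau))$ and $p(\bar S^i(\tau-),X_K(\tau))$. The number of such points, divided by $K$, is at most $L\int_0^t|X_K-Y|$ plus a martingale of variance $O(1/K)$. Hence
\[
|F_K-\bar F_K|\le LP\int_0^t|X_K-Y|+o(1).
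\]
For fixed $x$, the processes $P\,\Pi^i([0,t]\times[0,P])$ and $p(\bar S^i(t),x)+P\,\Pi^i([0,t]\times[0,P])$ are nondecreasing in $t$, have continuous means, and are independent and identically distributed in $i$. Their law of large numbers is therefore uniform in $t$. With the Lipschitz bound in $x$, this gives $\bar F_K\to F[Y]$ uniformly on compact sets.

All the errors tend to $0$ in probability. Every subsequence thus has a further one along which they tend to $0$ almost surely, and Proposition \ref{principle} applies to almost every path.
\end{proof}

\subsection{A frequency condition for general coefficients}

Without excitation the barriers of Lemma \ref{barrier} are lost, and the shape of the kernel matters. We call $p$ \emph{nondegenerate} if there is no $n\in\cP$ for which $\int p(s,x)n(s)\,\dd s=x$ on a whole interval. All inhibitory coefficients are nondegenerate. We call a kernel \emph{regular} if $\int(1+t)\,|\dd\alpha|<\infty$, and we write
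\[
\hat\alpha(\omega)=\int_0^\infty\alpha(t)e^{-i\omega t}\,\dd t,\qquad \mathcal S(\omega)=\int_0^\infty\alpha(t)\sin\omega t\,\dd t.
\]
In this subsection we allow a past activity, as in \cite[Remark 1.1]{STV}. That is, $N_\eps$ is prescribed on $(-\infty,0)$ with values in $[0,P]$, possibly depending on $\eps$, and the integral defining $X_\eps$ starts at $-\infty$.

\begin{theorem}\label{th:sine}
Let $\alpha$ be a regular kernel, and consider the following property.
\begin{quote}
For all nondegenerate coefficients, all data and all past activities, every sequence $\eps\to0$ has a subsequence along which $X_\eps$ converges, outside a countable set of times, to a solution of \eqref{ITM}.
\end{quote}
The property holds if $\mathcal S>0$ on $(0,\infty)$. It fails if $\mathcal S(\omega)=0\ne\hat\alpha(\omega)$ for some $\omega>0$. So when $\hat\alpha$ has no real zero, it is equivalent to $\mathcal S>0$ on $(0,\infty)$.
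\end{theorem}

\begin{remark}
For the Gamma kernels proportional to $t^{\gamma-1}e^{-t}$ with $\gamma\ge1$, the condition reads $\gamma\le2$. When it holds and $p$ is inhibitory, \eqref{ITM} has a unique solution by \eqref{stab} and Gronwall's lemma, so the whole family converges in $L^1_{\rm loc}$. The proof combines a Popov-type estimate, classical for Volterra equations \cite{Sta}, with a count of transitions like the one used for gradient flows in \cite{AR}.
\end{remark}

\begin{proof}
Suppose $\mathcal S(\omega)=0\ne\hat\alpha(\omega)$. Then $\kappa=1/\hat\alpha(\omega)$ is real and $|\kappa|>1$. Take a nondegenerate coefficient, independent of $s$, equal to $1+\kappa(x-1)$ near $x=1$. For small $r$, the function $X_\eps=1+r\cos(\omega t/\eps)$ solves the delayed model with the matching past. No subsequence converges almost everywhere. Since $\mathcal S'(0)>0$, the equivalence will follow once we prove the positive statement.

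Assume $\mathcal S>0$ on $(0,\infty)$. Write $X_k,N_k$ for the solutions along $\eps_k\to0$, and let $F_k=F[X_k]$.

\emph{Step 1: bounds on $F_k$.} The characteristics and the monotonicity of $p$ in $s$ give
\[
-P^2h\le F_k(t+h,x)-F_k(t,x)\le P^2h+\int_0^\infty\big(p(s+h,x)-p(s,x)\big)n_k(t,s)\,\dd s,
\]
and $n_k(t,s)\le P\chi_{\{s<t\}}+n^0(s-t)\chi_{\{s>t\}}$. By the lower bound, $F_k(\cdot,x)$ has variation at most $P+2P^2T$ on $[0,T]$. The increment of $p$ is at most $P$ and has integral at most $Ph$, so the $F_k$ are equicontinuous. Along a subsequence, $F_k\to F$ locally uniformly. Each $F(t,\cdot)$ comes from a weak limit of $n_k(t)$ in $\cP$. Hence $g(t,x)=F(t,x)-x$ vanishes on no interval of $x$.

\emph{Step 2: the energy estimate.} Apply the chain rule to $\int_0^{X_k(t)}F_k(t,y)\,\dd y$. The bound on the variation gives $\int_0^TN_kX_k'\,\dd t\le C_T$. Put $\nu_k(u)=N_k(\eps_ku)\chi_{[0,T]}(\eps_ku)$. Then $X_k(\eps_ku)=(\alpha*\nu_k)(u)+h_k(u)$ for $0\le\eps_ku\le T$, where the contribution of the past satisfies $\int_0^\infty|h_k'|\le P\int t\,|\dd\alpha|$. By Plancherel's theorem,
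\[
\frac1{2\pi}\int_\R\omega\,\mathcal S(\omega)|\hat\nu_k(\omega)|^2\,\dd\omega=\int_\R\nu_k\,(\alpha*\nu_k)'\le C_T'.
\]
Choose functions $\rho_1,\rho_2,\dots$ whose Fourier transforms lie in $C_c^\infty(\R\setminus\{0\})$ and have no common zero except $0$. For each $j$, the norm $\|\rho_j*\nu_k\|_2$ is bounded in $k$.

\emph{Step 3: each crossing costs energy.} Let $J\subset(0,T)$ be a compact interval, and let $x$ be such that $g(\cdot,x)$ has no zero in $J$. We claim that there is $\ell$ such that, for $k\ge\ell$ and every $\theta\in J$ with $X_k(\theta)=x$,
\[
\sum_{j\le\ell}\int_{|u-\theta/\eps_k|\le1}|\rho_j*\nu_k|^2\,\dd u\ge1/\ell.
\]
Otherwise, rescale around a sequence of counterexamples $\theta_k\to t$, as in Step 4 of the proof of Proposition \ref{principle}. We obtain a bounded continuous $U$ with $U(0)=x$ and $U=\alpha*F(t,U)$, such that every $\rho_j*F(t,U)$ vanishes on $[-1,1]$. These convolutions are analytic, so they vanish on $\R$. The Fourier transform of the bounded function $F(t,U)$ is then supported at $0$, and this function is constant. Hence $F(t,U)=U=x$, contradicting $g(t,x)\ne0$.

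\emph{Step 4: conclusion.} By Steps 2 and 3, the set $\{t\in J:X_k(t)=x\}$ is covered by a bounded number of intervals of length $4\eps_k$. Along a subsequence, they shrink to finitely many points, and near every other interior point of $J$ the sign of $X_k-x$ is eventually constant. Diagonalize over rational $x$ and intervals $J\subset(0,\infty)$ with rational ends. For $t$ outside a countable set, the interval $(X^-(t),X^+(t))$ then contains no rational $x$ with $g(t,x)\ne0$. Step 1 forces $X^-(t)=X^+(t)$; call this value $N(t)$. By \eqref{stab}, $F=F[N]$. Passing to the limit in the convolution gives $N(t)=F(t,N(t))$. At the remaining times, let $N(t)$ be any zero of $g(t,\cdot)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection*{Example 1: Explicit data with infinitely many jumps}

Assume \eqref{proto} and \eqref{M}, with exactly two folds $a_1<a_2$, and suppose that
\begin{equation}\label{explicit}
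\sigma a_1+\psi(a_1)<1<\sigma a_2+\psi(a_2),\qquad \|n^0\|_{L^\infty(0,\sigma)}<a_1.
\end{equation}
We show that the hysteresis solution has infinitely many jumps, all clean. Theorems \ref{th:unique}, \ref{th:scheme}, \ref{th:delay} and \ref{th:network} then apply with $T=\infty$.

Since $m(0)>1-\sigma a_1>\psi(a_1)$, the solution starts on the upper branch. By \eqref{explicit} and the identity $m(t)+\int_{t-\sigma}^tN=1$, it cannot stay on either branch for a time $\sigma$. With $t_0=0$ and $t_{-1}=-\sigma$, we thus have $t_i-\sigma<t_{i-1}$ for all $i\ge1$.

We claim that also $t_i-\sigma\ge t_{i-2}$. This is clear for $i=1$. If it holds for $i-1$ and fails for $i$, then $t_i-\sigma\in(t_{i-3},t_{i-2})$. Near $t_i$, the function $f$ is then at a positive distance from the fold, on the side from which $N$ approaches it. As in Lemma \ref{key}, this is impossible. Hence $t_i-\sigma\in[t_{i-2},t_{i-1})$. So just after $t_i$, the function $f$ lies on the branch to which $N$ jumps, and the jump is clean.

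This covers Example 2 of \cite{STV}, where $\varphi(x)=10x^2/(x^2+1)+\frac12$, $\sigma=1$, and $n^0$ vanishes on $(0,1)$. The folds solve $21x^4-18x^2+1=0$, so $a_1\approx0.244$ and $a_2\approx0.893$. The two sums in \eqref{explicit} are about $0.474$ and $1.074$.

\subsection*{Example 2: An excitatory case that depends on the kernel}

Let $p(s,x)=1-e^{-s}\min\{1,4(1-x)_+\}$, and take any datum in the open set where $\beta_0=4\int e^{-s}n^0<1$. Put $y_\eps=1-X_\eps\ge0$ and $\beta_\eps=4\int e^{-s}n_\eps\,\dd s$. Then
\begin{equation}\label{yeq}
y_\eps(t)=\int_{t/\eps}^\infty\alpha+\int_0^t\alpha_\eps(t-\tau)\,\beta_\eps(\tau)\min\{y_\eps(\tau),\tfrac14\}\,\dd\tau.
\end{equation}
The constant $N=1$ solves \eqref{ITM}, with $\beta(t)=2-(2-\beta_0)e^{-2t}$. By \eqref{stab}, $|\beta_\eps-\beta|\le32\int_0^ty_\eps$. Choose $T$ with $\beta(T)>1$ and $\int_0^T(\beta-1)<0$. By convexity, there is $c>0$ with $\int_0^t(\beta-1)\le-2ct$ on $[0,T]$.

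For $\alpha(t)=e^{-t}$, equation \eqref{yeq} gives $\eps y_\eps'\le(\beta_\eps-1)y_\eps$ and $y_\eps(0)=1$. As long as $|\beta_\eps-\beta|\le c$, we get $y_\eps\le e^{-ct/\eps}$, and hence $|\beta_\eps-\beta|\le32\eps/c$. For small $\eps$, these bounds therefore hold on all of $[0,T]$. Thus $X_\eps\to1$ on $(0,T]$. This is the delayed loss of stability known for differential equations \cite{Sch}.

For $\alpha(t)=2(1+t)^{-3}$, no subsequence of $X_\eps$ tends to $1$ in $L^1(0,T)$. Otherwise, along that subsequence, $\beta_\eps\ge1+2c'$ on some fixed interval $[t',T]$, with $c'>0$. Choose $R$ with $(1+2c')\int_0^R\alpha\ge1+c'$. By \eqref{yeq}, if $\tau\ge t'$, $\mu\le\frac14$ and $y_\eps\ge\mu$ on $[\tau,T]$, then $y_\eps\ge(1+c')\mu$ on $[\tau+R\eps,T]$. Starting from $y_\eps\ge(1+T/\eps)^{-2}$, we reach $y_\eps\ge\frac14$ on $[t'+O(\eps|\log\eps|),T]$, a contradiction.

So the two kernels have no common limit on an open set of data. In particular, Theorem \ref{th:generic} does not extend to all excitatory coefficients.

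\subsection*{Example 3: An inhibitory case with the wrong limit}

Let $\alpha=\chi_{[1,2]}$, $P=1$ and $\sigma=1/200$. Take any inhibitory coefficient with
\[
p(s,x)=1\quad\text{for }s>\sigma,\ x\le0.25,\qquad p(s,x)\le0.01\quad\text{for }x\ge0.26,
\]
and any datum with $\int_0^\sigma n^0<1/200$. For every input, the mass at ages below $\sigma$ never exceeds $0.01$. So the flux is \emph{high} (at least $0.99$) when the input is at most $0.25$, and \emph{low} (at most $0.01$) when the input is at least $0.26$. The unique solution of \eqref{ITM} therefore satisfies $0.25<N<0.26$. We show that every weak limit of $X_\eps$ is at least $1/3$ almost everywhere.

Use the time $u=t/\eps$ and drop the index $\eps$. Then $X(u)=\int_{u-2}^{u-1}N$, with $N=0$ for $u<0$. Put $w=0.02$. Call $v$ an \emph{up switch} if $N$ is low on $[v-1,v)$ and high on $[v+w,v+1+w]$. Define a \emph{down switch} by exchanging high and low. The time $0$ is an up switch.

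After an up switch $v$, we have $0\le X(v+1+w)\le0.03$, and $0.98\le X'\le1$ on $[v+1+w,v+2]$. So $X$ reaches $0.25$ at a time $v'$ with $1.24\le v'-v\le1.28$. The flux is high on $[v+w,v']$, and $X\ge0.26$ on $[v'+w,v+2]$. For $u\in[v+2,v'+1+w]$, the window $[u-2,u-1]$ lies in $[v,v'+w]$, so $X(u)\ge0.95$. Thus $v'$ is a down switch.

In the same way, $X(v'+1+w)\ge0.97$, and $X$ then decreases at a speed between $0.98$ and $1$. It reaches $0.26$ at a time $v''$ with $1.73\le v''-v'\le1.78$, and $v''$ is an up switch. Over each cycle, the mean of $N$ is at least $0.99\cdot1.22/3.06>1/3$. The cycles have length $O(\eps)$ in the original time, and $X_\eps$ and $N_\eps$ have the same weak limits. This proves the claim.

\section*{Conclusion and perspectives}

For the excitatory coefficient \eqref{proto} under \eqref{M}, the instantaneous model with the hysteresis rule is well-posed for generic data and for all times. Delayed transmission, the upwind scheme and finite networks all select its solution, under the conditions stated above. The examples show that, for other coefficients, a short delay can have a lasting effect on the dynamics.

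Several questions remain. We have shown that the exceptional data form a meagre set, but not that they are negligible in a measure-theoretic sense. The variable refractory period $\chi_{\{s>\sigma(N)\}}$ of \cite{PPS2} is not covered. Neither are families of kernels other than dilations, such as a single discrete delay tending to zero. Finally, our proofs give no rate of convergence. The theory of folds \cite{MR} suggests that, for regular data, the jumps of the delayed model lag by a time of order $\eps^{2/3}$.

\end{document}
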